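# Synchronization Without Decoding in Distributed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**—The players of a *distributed multi-armed bandit* can obtain distinct identifiers by sending random names through collisions, decoding them, and ranking them. We ask whether decoding is necessary when the arms played cannot depend on the rewards. It is not. For two players and a nearly perfect arm at an unknown position among $K$, decoding limits the error exponent to $\log(2)/K$. We construct codes that exceed this limit for every $K\ge3$ and approach $\log(3)/K$ as $K$ grows. With a perfect arm, the optimal limiting constant is given by the growth rate of a class of *sunflower-free families*. For small rewards, we show that the gain is asymptotically at most two, for any number $J$ of players. This determines the minimax synchronization regret without feedback up to a factor $2K/(K-J)$.

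**Index Terms**—Multiplayer Bandits, Symmetry Breaking, Error Exponents, Sunflowers

## I. Introduction

In a multi-player multi-armed bandit, $J$ identical players share $K\ge J$ arms for $T$ rounds. A player who is alone on arm $k$ receives a Bernoulli reward of mean $\mu_k$, and players who collide receive $0$. Each player observes only its own rewards. Low-regret algorithms usually begin with a *synchronization* phase, in which the players must choose distinct identifiers in $[J]$ [3], [4].

Zhang, Miyamoto, Combes and Yang [1] synchronize two players by coding. Each player draws a random name, plays the corresponding codeword, decodes the other name from its rewards, and ranks the two names. With combinatorial-pair (CP) codes and a universal decoder, the regret is at most $(8+o(1))K\log T$. A lower bound of the same order, stated for all schemes, was later withdrawn [1]. The scheme is *feedback-free*: the arms played do not depend on past rewards.

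Zhang, Combes and Yang [2] show that name decoding cannot have an error exponent above $\log 2$ for two players, and that interactive schemes can outperform it. To the best of our knowledge, all feedback-free schemes proposed for this channel rely on decoding.

A player thus learns a whole name in order to output one bit. *Does the best feedback-free scheme have to decode?* One might expect so, since a receiver able to compare an unknown name with every other name can find it by binary search. However, what a player hears depends on its own codeword, so this argument fails. Table I shows that its conclusion fails too.

**Table I.** Feedback-free error exponents for $J=2$, in bits per round. The $o(1)$ terms refer to $K\to\infty$.

| Knowledge | Best decoding scheme | Achieved in this work |
|---|---|---|
| All means are $1$, $K\ge3$ | $1$ | $1.107$, and $\log_2 3-o(1)$ |
| Some mean is $1$, $K\ge3$ | $1/K$ | $1.107/K$, and $(\log_2 3-o(1))/K$ |
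| $\mu=(1,0,\dots,0)$ | $\log_2(3/2)\approx0.585$ | $0.614$ |

*Our Contributions:* 1) We bound the exponent of every decoding scheme, and find that CP codes are optimal among them as the rewards tend to zero. 2) For means in $\{0,1\}$, we identify the optimal feedback-free error probability, within a factor $6$, with the solution of an extremal problem on set families. 3) We construct multistage codes that outperform every decoding scheme, including under sufficiently weak noise. This is our main result. 4) We prove a converse for all feedback-free schemes and all $J$. For these schemes it gives the minimax regret lower bound $4(K-2)\log T$ when $J=2$.

*Notation:* Logarithms are natural, $h$ is the binary entropy, and $[n]=\{1,\dots,n\}$. The sorted means are $\mu_{(1)}\ge\dots\ge\mu_{(K)}$. We write $\mathbf 1$ for the all-one vector and $\mathbf e_k$ for the $k$-th unit vector of $\mathbb R^K$. The set of vectors lying coordinatewise between $\mu$ and $\mu'$ is $[\mu,\mu']$. Finally,
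$$\Theta_m=\{\mu:\mu_{(1)}\ge m\},\qquad \lambda(m)=-\log(1-m),$$
$$c_J=\max_{0\le q\le1}q(1-q)^{J-1}=\tfrac1J\left(1-\tfrac1J\right)^{J-1}.$$
Thus $c_2=1/4$ and $2J\le 1/c_J\le eJ$.

## II. Bandit Channel and Limits of Decoding

In a *feedback-free scheme* of length $n$, the players draw i.i.d. private seeds $U_j$ from a finite set. Player $j$ plays the sequence $x(U_j)\in[K]^n$, observes rewards $Y_j\in\{0,1\}^n$, and selects $Z_j=f(U_j,Y_j)\in[J]$. The maps $x$ and $f$ are common to all players. As in [1], rewards are independent given the arms played.

Let $P_n(\mu)$ be the probability that two identifiers coincide. If the players know that $\mu\in\Theta$, the optimal exponent is
$$E(\Theta)=\liminf_{n\to\infty}-\frac1n\log\ \inf_{\text{schemes}}\ \sup_{\mu\in\Theta}P_n(\mu).$$
We write $E(\mu)$ when $\Theta=\{\mu\}$. All our upper bounds also hold for the limit superior.

In a *decoding scheme*, the seed is a uniform name in $[M]$. The scheme fails if two names coincide or if some player does not recover the other names. This is the criterion analyzed in [1], [2]. We define $E_{\rm dec}(\Theta)$ from this failure probability, optimizing over $M$, the codebook and the decoder. Ranking the names gives $E_{\rm dec}\le E$.

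We use two elementary facts repeatedly. First, let $\bar n_k$ be the expected number of pulls of arm $k$ by one player. Every scheme has a *light arm* $k$, meaning that $\bar n_k\le n/K$. By Markov's inequality,
$$\mathbb P\{x(U)\text{ pulls }k\text{ at most }n/K+1\text{ times}\}\ge\frac1{n+1}.\tag{1}$$
The second fact is the usual expurgation argument.

**Lemma 1** (Expurgation). *If a symmetric and reflexive relation holds between two independent seeds with probability at most $\varepsilon$, then there are at least $1/(2\varepsilon)$ pairwise unrelated seeds.*

*Proof:* Draw $N=\lceil1/\varepsilon\rceil$ seeds. The expected number of related pairs is at most $\varepsilon N(N-1)/2\le N/2$. Delete one seed from each such pair. ∎

We take $J=2$ until Section V.

**Theorem 2** (Limits of decoding). *For all $\mu$ and $0<m\le1$,*
$$E_{\rm dec}(\mu)\le\log2,\qquad E_{\rm dec}(\Theta_m)\le\frac{\min\{\log2,\ \lambda(m)/8\}}K,\qquad E_{\rm dec}(m\mathbf e_1)\le\log\frac32 .$$

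*Proof:* Let the failure probability be at most $\varepsilon$, so that $M\ge1/\varepsilon$. A player with at most $2^w$ possible reward sequences recovers the other name with probability at most $2^w/M\le 2^w\varepsilon$. Taking $w=n$ gives the first bound, which is also in [2].

For the second, take $\mu=m\mathbf e_k$ with $k$ light. By (1), some name of player 1 has $w\le n/K+1$ pulls of $k$ and conditional failure probability at most $(n+1)\varepsilon$. Hence $1-(n+1)\varepsilon\le2^w\varepsilon$, which gives $\log(2)/K$.

This name also defines a code of size $M$ and average error at most $(n+1)\varepsilon$, over $w$ uses of a Z-channel. For $m<1$, each use can be simulated in time $\lambda(m)$ on the Poisson channel with unit peak intensity and no dark current. The reliability function of that channel is $1/4-R$ for $R\le\log(2)/4$ [5]. Rate and exponent per unit time therefore cannot both exceed $1/8$, which gives $\lambda(m)/(8K)$.

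For the third, a receiver can simulate noise, so take $m=1$ and deterministic maximum-likelihood decoders. By the union bound, the failure probability is at most $3\varepsilon$. Lemma 1 gives $1/(6\varepsilon)$ names, no two of which cause a failure. Keep those with the most frequent number of pulls of arm 1.

If at least three names remain, the sets of rounds in which they pull arm 1 are distinct, and satisfy $A\cap B=A\cap C\Rightarrow B=C$. Their complements form a cancellative family, and such a family has at most $n(3/2)^n$ members [6]. ∎

## III. Perfect Arms and Sunflowers

Let $\mu\in\{0,1\}^K$. The *trace* of a sequence $x$ is the set $\{(t,x_t):\mu_{x_t}=1\}$. If the two traces are $A$ and $B$, each player learns exactly $A\cap B$ from its rewards.

Call a family of sets *synchronizing* if there is a map $f$ with values in $\{1,2\}$ such that
$$f(A,A\cap B)\ne f(B,A\cap B)\quad\text{for all distinct members }A,B.$$
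Equivalently, for every set $I$, the pairs of distinct members with intersection $I$ form a bipartite graph. A triangle in this graph is a three-petal sunflower [8], so synchronizing families are sunflower-free. For example, the six edges of two disjoint triangles form a synchronizing family, although an edge has only four subsets.

**Theorem 3** (Optimal probability of error). *Let $\mu\in\{0,1\}^K$, and let $M_n$ be the largest size of a synchronizing family of traces of length $n$. Then*
$$\frac1{6M_n}\le\inf_{\text{schemes}}P_n(\mu)\le\frac1{M_n}.$$

*Proof:* For the upper bound, draw a member uniformly and apply $f$.

Conversely, consider a scheme with error probability $\varepsilon$. Given that both traces equal $A$, the identifiers are i.i.d., so they coincide with probability at least $1/2$. The traces therefore coincide with probability at most $2\varepsilon$. Relate two seeds if they have the same trace or produce equal identifiers. Lemma 1 gives $1/(6\varepsilon)$ seeds whose traces are distinct and form a synchronizing family. ∎

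We next give two constructions. The first uses sequential hopping, as in [3], to remove the need to know where the good arm is.

**Lemma 4** (Hopping). *$E(\Theta_m)\ge E([m\mathbf 1,\mathbf 1])/K$.*

*Proof:* Replace each symbol $x$ by $x,x+1,\dots,x+K-1$ modulo $K$, and record whether any reward was received. Equal symbols give no reward. With distinct symbols, each player is alone once on every arm. This simulates a bandit channel whose means all equal $1-\prod_k(1-\mu_k)\ge m$. ∎

**Lemma 5** (Filling). *Let $\mathcal F$ be a synchronizing family of $w$-subsets of $[v]$, and let $\ell$ be a multiple of $v^{K-1}$. For $\mu=\mathbf 1$, there is a synchronizing family of $|\mathcal F|^G$ traces of length $\ell$, where*
$$G=\frac\ell w\left(1-(1-w/v)^{K-1}\right).$$

*Proof:* For $k=1,\dots,K-1$, list the unassigned rounds in increasing order and split them into groups of $v$. In each group, choose a member of $\mathcal F$ and assign arm $k$ to its $w$ rounds. Finally, assign arm $K$ to the remaining $\ell(1-w/v)^{K-1}$ rounds. There are $G$ groups in total.

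As long as two players have made the same choices, their next group consists of the same rounds. The collisions on the corresponding arm $k$ reveal the intersection of their choices in this group. Both players find the first group where this intersection has fewer than $w$ elements, and apply the rule of $\mathcal F$ there. ∎

Let $s(w)$ be the largest size of a synchronizing family of $w$-element sets, and define
$$\Lambda=\sup_{w\ge1}s(w)^{1/w}.$$

**Theorem 6** (Optimal exponent with many arms). *We have $E(\mathbf 1)\le K\,E(\Theta_1)\le\log\Lambda$. Both $E(\mathbf 1)$ and $K\,E(\Theta_1)$ tend to $\log\Lambda$ as $K\to\infty$.*

*Proof:* The first inequality is Lemma 4. For the second, take $\mu=\mathbf e_k$ with $k$ light. By (1), some trace size $w\le n/K+1$ has probability at least $(n+1)^{-2}$. Condition both seeds on this size. The proof of Theorem 3 then produces a family of $w$-element sets, so
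$$P_n(\mathbf e_k)\ge\frac{\Lambda^{-n/K-1}}{6(n+1)^4}.\tag{2}$$
Finally, Lemma 5 and Theorem 3 give $\liminf_K E(\mathbf 1)\ge\frac1w\log s(w)$ for every $w$. ∎

A related correspondence between sunflower-free families and codes over large alphabets appears in [10]. The Erdős–Rado conjecture [8] states that a sunflower-free family of $w$-element sets has at most $C^w$ members, and so implies $\Lambda<\infty$. A proof of the conjecture in a preprint by OpenAI is reported in [9]. None of our theorems depends on it.

## IV. Multistage Codes

The rule of Lemma 5 can be defeated by one lost reward. We now give a construction that tolerates noise and accepts more general inner codes. It combines Tolhuizen's coset construction [7] with the multilevel coding of Imai and Hirakawa [11]. The gain comes from the fact that a level needs to be decodable only when the two players agree on all earlier levels.

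Let $\Sigma$ be a family of sets, with binary *labels* $\chi_1,\dots,\chi_L:\Sigma\to\mathbb F_2$ that together determine the member. Say that $A\in\Sigma$ is *blind at stage $i$* if there are $B,C\in\Sigma$, both sharing the first $i-1$ labels of $A$, such that
$$A\cap B=A\cap C\quad\text{and}\quad\chi_i(B)\ne\chi_i(C).$$
Here $B$ or $C$ may equal $A$. Let $b(A)$ be the number of stages at which $A$ is blind, and define the *value* of $\Sigma$ by
$$V=\sum_{A\in\Sigma}2^{-b(A)}.$$

**Theorem 7** (Achievable exponent). *Let $\mu^0\in\{0,1\}^K$, and let $\Sigma$ be a labeled family of traces of length $\ell$ with value $V$. For $0<\delta<1/4$,*
$$E([m\mu^0,\mu^0])\ge\min\left\{\frac{\log V-L\,h(2\delta)}\ell,\ \frac{\delta\lambda(m)}\ell-\log2\right\}.$$
*In particular, $\lim_{m\to1}E([m\mu^0,\mu^0])\ge\frac1\ell\log V$.*

*Proof:* *Codebook.* Codewords are sequences $\mathbf A=(A_1,\dots,A_N)\in\Sigma^N$, with $N=\lfloor n/\ell\rfloor$. Leftover rounds are ignored. Let $\chi_i(\mathbf A)\in\mathbb F_2^N$ be the vector of $i$-th labels, and let $S_i(\mathbf A)\subseteq[N]$ be the set of blocks that are blind at stage $i$. We have
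$$\sum_{\mathbf A}2^{-\sum_i|S_i(\mathbf A)|}=V^N.$$
Hence there are $b_1,\dots,b_L$ such that the set $\mathcal A$ of sequences with $|S_i(\mathbf A)|=b_i$ for all $i$ satisfies
$$|\mathcal A|\,2^{-\sum_i b_i}\ge V^N(N+1)^{-L}.$$

Put $r=\lceil\log_2(2Le^{Nh(2\delta)})\rceil$, and draw uniform binary matrices $H_i$ with $b_i+r$ rows and $N$ columns. Call $\mathbf A\in\mathcal A$ *good* if, for every $i$, no nonzero vector of $\ker H_i$ has at most $2\delta N$ ones outside $S_i(\mathbf A)$.

For each $i$, there are at most $2^{b_i}e^{Nh(2\delta)}$ vectors to exclude. Each lies in the kernel with probability $2^{-b_i-r}$. Thus $\mathbf A$ is good with probability at least $1/2$. Fix matrices for which at least half of $\mathcal A$ is good. Let $\mathcal C$ be a largest set of good sequences sharing all the syndromes $H_i\chi_i(\mathbf A)$. Then
$$|\mathcal C|\ge\tfrac12|\mathcal A|\,2^{-\sum_ib_i-Lr}\ge e^{N(\log V-Lh(2\delta))-o(N)}.$$
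Order $\mathcal C$ lexicographically by $(\chi_1(\mathbf A),\dots,\chi_L(\mathbf A))$.

*Decision rule.* A player draws $\mathbf A$ uniformly from $\mathcal C$ and plays it. It then picks any $\mathbf C\in\mathcal C$ such that the noiseless rewards of $\mathbf A$ against $\mathbf C$ differ from the observed rewards in at most $\delta N$ blocks. It selects identifier 1 if $\mathbf A$ precedes $\mathbf C$, and identifier 2 otherwise.

*Error analysis.* The observed rewards are the noiseless ones, with each $1$ lost independently with probability at most $1-m$. More than $\delta N$ losses occur with probability at most $2^{\ell N}e^{-\delta N\lambda(m)}$. The two codewords coincide with probability $1/|\mathcal C|$. Exclude these events for both players, and let $\mathbf B\ne\mathbf A$ be the other codeword.

A candidate $\mathbf C$ exists, since $\mathbf B$ is one. Any candidate satisfies $A_p\cap B_p=A_p\cap C_p$ in all but $2\delta N$ blocks $p$. Let $i^*$ be the first stage with $\chi_{i^*}(\mathbf A)\ne\chi_{i^*}(\mathbf B)$. We show by induction that $\chi_i(\mathbf C)=\chi_i(\mathbf B)$ for all $i\le i^*$.

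At such a stage, $\mathbf A$, $\mathbf B$ and $\mathbf C$ share all earlier labels. By the definition of blindness, the vector $z=\chi_i(\mathbf B)+\chi_i(\mathbf C)$ has at most $2\delta N$ ones outside $S_i(\mathbf A)$. Moreover $H_iz=0$. Since $\mathbf A$ is good, $z=0$.

It follows that $\mathbf B$ and $\mathbf C$ lie on the same side of $\mathbf A$ in the order. The same argument applies to the other player, so the identifiers differ. ∎

**Corollary 8** (Decoding is suboptimal). *For $K\ge2$,*
$$\lim_{m\to1}E([m\mathbf e_1,\mathbf e_1])\ge\tfrac14\log\tfrac{11}2>\log\tfrac32.\tag{3}$$
*For $K\ge3$, the limits of $E([m\mathbf 1,\mathbf 1])$ and $K\,E(\Theta_m)$ as $m\to1$ are both at least*
$$\tfrac13\log10>\log2,\tag{4}$$
*and, for every $d\ge1$, at least*
$$(1-2^{-d})\left(1-\big(1-(2/3)^d\big)^{K-1}\right)\log3.\tag{5}$$
*The same bounds hold at $m=1$. In particular, $\Lambda\ge3$.*

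*Proof:* By Theorem 7 and Lemma 4, it suffices to give three inner codes.

For (3), take the four singletons and the four triples of $[4]$, viewed as the rounds in which arm 1 is pulled. The first label asks whether the set is one of $\{1\},\{2\}$. The second asks whether it is one of $\{3\},\{4\}$. Further labels identify the set.

A triple $A$ determines $B$ from $A\cap B$, because $|B|$ is odd, so it is never blind. In a class of two singletons, each determines the other player's set. Hence $\{1\}$ and $\{2\}$ are blind at most once, and $\{3\}$ and $\{4\}$ at most twice. This gives $V\ge4+\frac22+\frac24=\frac{11}2$.

For (4), take the eight words of $\{1,2\}^3$ and the six words of $[3]^3$ with exactly two symbols 3. The first label gives the kind of word. A word of the first kind is blind at most at this stage, because its collisions determine any other word of $\{1,2\}^3$.

A word of the second kind collides on arm 3 exactly when the other word is also of the second kind. These collisions then reveal the position of the other word's remaining symbol, which the next two labels encode. If the positions agree, the collision there reveals that symbol, which is the last label. These six words are never blind, so $V\ge6+\frac82=10$.

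For (5), we iterate the triangle by the substitution method of Abbott, Hanson and Sauer [12]. Let $\mathcal F_0=\{\{1\}\}$. To form a member of $\mathcal F_{d+1}$, take three disjoint copies of the ground set of $\mathcal F_d$, select two of them, and choose a member of $\mathcal F_d$ in each. By induction, $\mathcal F_d$ has $3^{2^d-1}$ members, each of size $2^d$, on $3^d$ points, and any two members intersect.

Label a member of $\mathcal F_{d+1}$ by two bits specifying the omitted copy, followed by the labels of its two components. The set $A\cap B$ meets exactly the copies selected by both $A$ and $B$. Together with $A$, it therefore determines the copy omitted by $B$. By induction no member is ever blind, so comparing the first differing label shows that $\mathcal F_d$ is synchronizing.

Apply Lemma 5 to $\mathcal F_d$, and list the labels group by group. Agreement on the earlier groups makes the current group common to both players, so again no member is blind. Thus $V=|\mathcal F_d|^G$, which gives (5). ∎

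The bound (5) gives $1.32$ bits for $K=10$ with $d=3$, and $1.56$ bits for $K=100$ with $d=7$. At these rates there are exponentially more codewords than reward sequences. The candidate $\mathbf C$ is almost never the codeword that was sent, yet it is almost always on the correct side.

By Theorem 2, the advantage over decoding persists for all $m$ close enough to $1$. The neighborhoods given by our proof are very small.

## V. Converse for Noisy Arms

We now allow any $2\le J\le K$, and bound what can be gained by not decoding. The proof adapts the zero-rate argument of Shannon, Gallager and Berlekamp [13]. It uses the conditioning technique of Raghavendra and Tan [14].

**Theorem 9** (General converse). *Let $\mu\in[0,1)^K$. Every feedback-free scheme of length $n\ge1$ satisfies*
$$P_n(\mu)\ge\exp\Big(-c_J\sum_k\lambda(\mu_k)\,\bar n_k-O(n^{4/5})\Big),$$
*where the implied constant depends only on $J$, $K$ and $\mu_{(1)}$.*

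*Proof:* *Conditioning.* Let $X=x(U)$ and $L=\lceil n^{4/5}\rceil$. Draw $s,t,t_1,t_2,\dots$ independently and uniformly from $[n]$. Averaged over these indices, $H(X_t\mid X_{t_1},\dots,X_{t_r})$ lies in $[0,\log K]$. When $r$ increases by one, it decreases by the average of $I(X_s;X_t\mid X_{t_1},\dots,X_{t_r})$. Hence there is a vector $W$ of fewer than $L$ fixed coordinates of $X$ such that
$$\frac1{n^2}\sum_{s,t}I(X_s;X_t\mid W)\le\frac{\log K}L.\tag{6}$$

For a value $g$ of $W$, of probability $p_g$, draw $U_1,\dots,U_J,U_2'$ independently conditional on $W=g$. Define
$$D=\sum_t\lambda(\mu_{x_t(U_1)})\,\mathbb 1\{x_t(U_2')=x_t(U_1),\ x_t(U_j)\ne x_t(U_1)\text{ for all }j\ge2\}.$$
Define $D'$ by exchanging $U_2$ and $U_2'$. With $\theta_{tk}=\mathbb P\{X_t=k\mid W=g\}$, their common mean is
$$d_g=\sum_{t,k}\lambda(\mu_k)\theta_{tk}^2(1-\theta_{tk})^{J-1}\le c_J\sum_{t,k}\lambda(\mu_k)\theta_{tk}.$$

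Let $\sigma_g^2$ be their common variance. By Pinsker's inequality, the covariance of terms $s$ and $t$ of $D$ is at most
$$\lambda(\mu_{(1)})^2\sqrt{(J+1)\,I(X_s;X_t\mid W=g)/2}.$$
Jensen's inequality and (6) give $\mathbb E\sigma_W=O(nL^{-1/4})$. Also $\mathbb E\log(1/p_W)\le L\log K$. We can therefore fix $g$ such that $\Delta=d_g+4J\sigma_g$ satisfies
$$\Delta+J\log(1/p_g)\le c_J\sum_k\lambda(\mu_k)\bar n_k+O(n^{4/5}).$$
All players have $W=g$ with probability $p_g^J$. It remains to show that the error probability conditional on this event is at least $e^{-\Delta}/(16J^4)$.

*Most likely identifiers.* Given the seeds, the identifiers are independent. Let $\phi_j$ be the most likely value of $Z_j$, taking the smallest in case of ties. It has probability at least $1/J$. If two of the $\phi_j$ coincide, an error has probability at least $J^{-2}$. Otherwise, every value other than $\phi_1$ is the most likely value of another player. In both cases,
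$$\mathbb P\{\text{error}\mid\text{seeds}\}\ge J^{-2}\,\mathbb P\{Z_1\ne\phi_1\mid\text{seeds}\}.\tag{7}$$

Let $\rho$ be the probability that $\phi_1$ changes when $U_2$ is replaced by $U_2'$. Recompute $\phi_1$ after replacing the other $J-1$ seeds by fresh ones, one at a time. Do the same for $\phi_2$, with independent fresh seeds. The two results are i.i.d., so they agree with probability at least $1/J$. Hence
$$\mathbb P\{\phi_1=\phi_2\}\ge1/J-2J\rho.$$
If $\rho\le1/(4J^2)$, the error probability is at least $1/(2J^3)$, and we are done.

*Two hypotheses.* Suppose $\rho>1/(4J^2)$. By Chebyshev's inequality, with probability at least $1/(8J^2)$, the replacement changes $\phi_1$ and $\max(D,D')\le\Delta$.

For such seeds, let $Q$ and $Q'$ be the laws of $Y_1$ before and after the replacement. They differ only in the rounds counted by $D$ or $D'$. All these rounds give zero reward with probability $e^{-D}$ under $Q$, and $e^{-D'}$ under $Q'$. Therefore
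$$\sum_y\min\{Q(y),Q'(y)\}\ge e^{-\Delta}.$$
For each $y$, the identifier $f(U_1,y)$ differs from at least one of the two values of $\phi_1$. The seed configurations before and after the replacement have the same distribution. Averaging gives $\mathbb P\{Z_1\ne\phi_1\}\ge e^{-\Delta}/(16J^2)$, and (7) concludes the proof. ∎

For comparison, we extend the pairs of [1] to groups of $J$ arms. The elimination rule of group testing [15] serves as a universal decoder.

**Theorem 10** (Decoding with $J$ players). *Let $K$ divide $n$, and let $\mathcal S$ be a finite set of parameter vectors with $\sum_k\mu_k=S$. For every $M$, there is a decoding scheme whose failure probability is at most*
$$J^2/M+|\mathcal S|\,JM\,e^{-c_JnS/K}$$
*at every $\mu$ that dominates a member of $\mathcal S$ coordinatewise.*

*Proof:* Draw all symbols of the codebook independently, those of round $t$ being uniform on $\{t,\dots,t+J-1\}$ modulo $K$. A player discards every other name whose codeword agrees with its own in a rewarded round. A name in use is never discarded.

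Two names coincide with probability at most $J^2/M$. Suppose they are distinct, fix $\mu\in\mathcal S$, and let $\bar\mu_t$ be the average mean of the $J$ arms of round $t$. Averaged over the codebook, a given player keeps a given unused name with probability
$$\prod_t(1-c_J\bar\mu_t)\le e^{-c_JnS/K}.$$
Sum over players, names and $\mu\in\mathcal S$, and choose a codebook no worse than the average. Increasing the means only adds rewards, and so only discards more unused names. ∎

Apply Theorem 10 with $\mathcal S=\{m\mathbf e_1,\dots,m\mathbf e_K\}$ and $M=\lceil e^{c_Jnm/(2K)}\rceil$, and apply Theorem 9 to a light arm. For $0<m<1$, this gives
$$\frac{c_J\,m}{2K}\le E_{\rm dec}(\Theta_m)\le E(\Theta_m)\le\frac{c_J\,\lambda(m)}K.$$
The gain from not decoding is thus at most $2\lambda(m)/m$, which tends to $2$ as $m\to0$.

For $J=2$, Theorem 2 further gives $E_{\rm dec}(\Theta_m)\sim m/(8K)$ as $m\to0$. This is the exponent of the CP scheme, so no decoding scheme improves on it to first order.

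## VI. Regret Analysis

Put $\mu^\star=\sum_{j\le J}\mu_{(j)}$. Following [1], a scheme of length $n\le T$ has synchronization regret
$$\mathcal R_{\rm init}(\mu,T)=n\mu^\star-\mathbb E\sum_{t\le n}\sum_{j\le J}Y_{t,j}+(T-n)\,\mu^\star P_n(\mu).$$
As in the withdrawn theorem of [1], the players know $\mu$ up to a permutation of the arms. Let $\mathcal R^\star(\nu,T)$ be the infimum, over $n$ and feedback-free schemes, of the largest regret over the permutations of $\nu$.

**Theorem 11** (Minimax regret without feedback). *For fixed $2\le J\le K$, as $T\to\infty$,*
$$\frac{K-J}{c_J}-o(1)\le\sup_\nu\frac{\mathcal R^\star(\nu,T)}{\log T}\le\frac{2K}{c_J}+o(1).$$
*Moreover, for $J=2$,*
$$\frac{K-2}{\log\Lambda}-o(1)\le\frac{\mathcal R^\star(\mathbf e_1,T)}{\log T}\le\frac K{E(\mathbf 1)}+o(1).$$

*Proof:* For the lower bounds, take $\mu=m\mathbf e_k$ with $k$ light. The expected total reward is at most $Jmn/K$, so
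$$\mathcal R_{\rm init}\ge mn(1-J/K)+m(T-n)P_n(\mu).$$
Suppose that $P_n(\mu)\ge e^{-an-O(n^{4/5})}$, and fix $\eta>0$. If $n\le(1-\eta)\log(T)/a$, the second term is at least $T^{\eta-o(1)}$. Otherwise, the first term is at least $(1-\eta)m(1-J/K)\log(T)/a$.

For the first statement, use $a=c_J\lambda(m)/K$ from Theorem 9, and let $m\to0$ after $T\to\infty$. For the second, use $m=1$ and $a=\log(\Lambda)/K$ from (2). This bound is trivial if $\Lambda=\infty$.

For the first upper bound, let $S=\sum_k\nu_k>0$, so that $\mu^\star\le S\le K$. Apply Theorem 10 to the permutations of $\nu$, with $M=T$ and $n=K\lceil2\log(T)/(c_JS)\rceil$. Uniformly in $\nu$, the regret is at most
$$nS+O(1)\le(2K/c_J)\log T+O(1).$$
If this $n$ exceeds $T$, use length $T$ instead, with regret at most $TS\le nS$.

For the second upper bound, fix $a<E(\mathbf 1)/K$ and take $n=\lceil\log(T)/a\rceil$. By Lemma 4, the error probability is at most $1/T$ for large $T$, so the regret is at most $n+1$. ∎

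For two players, the minimax constant thus lies between $4(K-2)$ and the value $8K$ of [1]. For $K\ge2J$, the minimax regret has order $JK\log T$.

With two players and one perfect arm at an unknown position, Theorem 6 shows that the constant, divided by $K$, tends to $1/\log\Lambda\le1/\log3$. For large $K$, error probability $1/T$ is reached in about $K\log_3T$ rounds, whereas decoding needs $K\log_2T$.

## VII. Conclusion

Two players on reliable arms can synchronize faster than they can exchange names, even without feedback. Their optimal exponent is governed by set families whose intersection graphs have no odd cycle. For small rewards the possible gain is asymptotically at most two, which yields a minimax regret lower bound for all feedback-free schemes. We have not determined whether $\Lambda=3$, or whether any gain remains as the rewards tend to zero.
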